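# Categorize and overlap: the possible categories of a stochastic choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which families of sets can be the weak categories of a positive stochastic choice defined on all menus of $n\geqslant 3$ items. We characterize these families through partitions of the items into three parts, and we represent all choices that have prescribed, possibly overlapping, weak categories. Inference among weak categories is decidable in polynomial time, although no bound on the number of premises gives a complete system of rules for all $n$. A generalization determines jointly which sets can satisfy c-Independence and c-Neutrality, and shows that every possible pattern occurs under Random Utility. Finally, we find the exact minimum number of weak categories that force the Luce model. It is the least $m$ with $\binom{m}{\lfloor m/2\rfloor+1}\geqslant n$, which is 23 for a million items.

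## Introduction

The same items can often be classified in several ways at once. Sudano (2024) defines the classes that an agent reveals through stochastic choice. A set is a *weak category* if outside items never affect the odds between its members (c-Independence). It is a *category* if, in addition, the choice probability of an outside item does not depend on which members are available, provided that some member is (c-Neutrality). That paper shows that any two categories are nested or disjoint. Weak categories may overlap, and their nonempty intersections are again weak categories. The models studied there then use disjoint classes.

We ask which patterns of overlap can occur, and what they imply for choice. Throughout, choice probabilities are positive and are given on all menus of a finite set.

To see what is at stake, take five features and ten cameras, one for each combination of three features. Suppose that, for each feature, the six cameras that have it form a weak category. Nonempty intersections of these five sets contain six, three or one camera. Hence the intersection property yields Luce's Independence of Irrelevant Alternatives (IIA) for no pair of cameras. Nevertheless, we show that IIA must hold for all 45 pairs.

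The explanation lies in an elementary context effect. Divide the items into *targets*, *cues* and *competitors*, and rescale the Luce weights of the targets whenever some cue is available. We call such a division a *split*. A set respects the split if it contains all the cues whenever it contains both a target and a competitor. We prove that the choices with prescribed weak categories are exactly those obtained by compounding the splits that all these sets respect (Theorem 1). In the example, no split is available.

This representation identifies the possible families of weak categories (Theorem 2). They cannot be described by inference rules with a bounded number of premises, yet they can be recognized in polynomial time (Theorem 3). We then treat both axioms together. The only constraint linking them is that a c-neutral set cannot overlap a weak category, and rationalizability by Random Utility adds no constraint (Theorem 4). Finally, we determine, for every $n\geqslant3$, the least number of weak categories that force IIA on $n$ items. It is about $\log_2 n$. For an optimal family, errors in c-Independence are amplified by a factor of order at most $\log^2 n$ (Theorem 5).

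**Relationship with the literature.** The closest results are the two structural properties from Sudano (2024) recalled above. They are necessary conditions, and the intersection property is already insufficient on four items. Carpentiere and Doignon (2025) study decompositions along disjoint classes for stochastic choice correspondences. Kovach and Tserenjigmid (2022) characterize models with disjoint nests, and show that unrestricted cross-nested logit, whose nests overlap, has no testable implications. Overlapping weak categories, by contrast, can be as restrictive as IIA itself. We know of no earlier characterization of their possible patterns. Our tools come from log-linear expansions, graph decomposition and extremal set theory, and are credited in Section 6.

Section 1 gives the definitions, Section 2 the representation, and Section 3 the characterization. Section 4 adds c-Neutrality. Section 5 concerns IIA, and Section 6 discusses related work. Counterexamples and proofs are in the Appendix.

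## 1 Overlapping categories

Let $X$ be a set of $n\geqslant3$ items. A *menu* is a nonempty subset of $X$, and a *family* is a set of menus. A *choice* always means a positive stochastic choice on all menus: $p(a,A)>0$ for $a\in A$, $p(a,A)=0$ otherwise, and $\sum_{a\in A}p(a,A)=1$. We write $abx$ for $\{a,b,x\}$, and denote log odds by

$$\ell(a,b\mid A)=\log\frac{p(a,A)}{p(b,A)},\qquad a,b\in A.$$

A choice is *Luce* if $p(a,A)=u(a)/\sum_{b\in A}u(b)$ for some positive $u$. This is equivalent to IIA, which requires that $\ell(a,b\mid A)$ never depend on $A$ (Luce, 1959). A choice is a *Random Utility Model* (RUM) if $p(a,A)$ is the probability that $a$ comes first in $A$ under some random linear order of $X$.

**Definition 1** (Sudano, 2024). A menu $W$ satisfies

- **c-Independence** if $\ell(a,b\mid A)=\ell(a,b\mid A\cap W)$ for all menus $A$ and all $a,b\in A\cap W$;
- **c-Neutrality** if $p(x,A)=p(x,A\cup W)$ for all menus $A$ that meet $W$ and all $x\in A\setminus W$.

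Sets with the first property are *weak categories*, and form the family $\mathcal W(p)$. Sets with the second are *c-neutral*, and form the family $\mathcal N(p)$. Sets with both are *categories*.

Both families contain $X$ and the singletons, which we call *trivial*. Two sets *overlap* if they meet and neither contains the other.

**Definition 2.** A **split** is an ordered partition $(P,T,Q)$ of $X$ into three nonempty sets, called targets, cues and competitors. A menu $W$ **violates** the split if

$$W\cap P\neq\varnothing,\qquad W\cap Q\neq\varnothing,\qquad T\not\subseteq W.$$

Otherwise $W$ **respects** it. We write $\mathcal S(\mathcal F)$ for the set of splits respected by every member of a family $\mathcal F$.

**Definition 3.** The **closure** $\overline{\mathcal F}$ is the family of menus that respect every split in $\mathcal S(\mathcal F)$. The family $\mathcal F$ is **closed** if $\overline{\mathcal F}=\mathcal F$.

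These two definitions involve no probabilities. They give at once $\mathcal F\subseteq\overline{\mathcal F}$ and $\mathcal S(\overline{\mathcal F})=\mathcal S(\mathcal F)$.

## 2 A representation

**Definition 4.** A choice is **generated by** a set $\mathcal S$ of splits if there are positive numbers $u(a)$, $a\in X$, and $\lambda_s$, $s\in\mathcal S$, such that for all $a\in A$

$$p(a,A)=\frac{w(a,A)}{\sum_{b\in A}w(b,A)},\qquad w(a,A)=u(a)\prod_{\substack{s=(P,T,Q)\in\mathcal S\\ a\in P,\ A\cap T\neq\varnothing}}\lambda_s. \tag{1}$$

When $\lambda_s>1$, the cues act as interchangeable decoys that favor the targets, as in the attraction effect of Huber, Payne and Puto (1982).

For a family $\mathcal F$ and a set $T\subsetneq X$, let $G_T$ be the graph on $X\setminus T$ in which two items are adjacent if some member of $\mathcal F$ contains both and does not contain $T$. Let $\gamma(T)$ be its number of connected components.

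**Theorem 1.** *Let $\mathcal F$ be any family. A choice $p$ satisfies $\mathcal F\subseteq\mathcal W(p)$ if and only if it is generated by $\mathcal S(\mathcal F)$. The log odds of these choices form a linear space of dimension $\sum_{T\subsetneq X}(\gamma(T)-1)$.*

The proof is in Appendix B.1. When $\mathcal F$ is a partition, these are the stochastic choices with weak categorization of Sudano (2024). Theorem 1 extends that model to arbitrary overlaps. The term $T=\varnothing$ contributes the $n-1$ Luce parameters, and the other terms count the independent context effects that $\mathcal F$ allows.

**Example 1** (*Intransitive similarity*). Let $X=\{a,b,c\}$ and $\mathcal F=\{ab,bc\}$. Up to exchanging targets and competitors, $\mathcal S(\mathcal F)$ contains only $(\{a\},\{b\},\{c\})$. The one departure from the Luce model is that the odds of $a$ against $c$ may change when $b$ is removed.

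## 3 A characterization

**Theorem 2.** *Let $\mathcal F$ be a family.*

1. *A menu $Y$ is a weak category of every choice $p$ with $\mathcal F\subseteq\mathcal W(p)$ if and only if $Y\in\overline{\mathcal F}$.*
2. *There is a choice $p$ with $\mathcal W(p)=\mathcal F$ if and only if $\mathcal F$ is closed.*

See Appendix B.2 for the proof. A nonempty intersection of sets that respect a split also respects it, so we recover the intersection property. Counterexample 1 shows that being closed is strictly stronger.

**Example 2** (*Revealed similarity*). Given a graph on $X$, let $\mathcal F$ consist of $X$ and the nonempty cliques. Any other menu contains two nonadjacent items $a,b$. It violates the split $(\{a\},X\setminus\{a,b\},\{b\})$, which belongs to $\mathcal S(\mathcal F)$. Hence $\mathcal F$ is closed. In particular, the pairs that satisfy IIA, which Kovach and Tserenjigmid (2022) call revealed categorically similar, can form any graph.

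One might hope to complete the intersection property with a few more rules of the form "if $W_1,\dots,W_k$ are weak categories, so is $Y$". This is impossible. Still, there is no need to inspect exponentially many splits.

**Theorem 3.**

1. *For every $k$ there is a family, on a suitable $X$, that is not closed but contains the closure of each of its subfamilies with at most $k$ members.*
2. *Given $X$, a list $\mathcal F$ of menus and a menu $Y$, one can decide whether $Y\in\overline{\mathcal F}$, whether $\mathcal F$ is closed, and whether $\mathcal S(\mathcal F)=\varnothing$, in time polynomial in $n$ and $|\mathcal F|$.*

Counterexample 2 proves the first part. The second rests on the graph that joins each item to the members of $\mathcal F$ containing it. Splits in $\mathcal S(\mathcal F)$ correspond to complete bipartite subgraphs whose removal disconnects two items (Appendix B.3).

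## 4 A generalization

We now prescribe the sets that satisfy each of the two axioms.

**Theorem 4.** *Let $\mathcal N$ and $\mathcal W$ be families. There is a choice $p$ with $\mathcal N(p)=\mathcal N$ and $\mathcal W(p)=\mathcal W$ if and only if*

1. *$\mathcal N$ contains $X$ and all singletons;*
2. *no member of $\mathcal N$ overlaps a member of $\mathcal N\cup\mathcal W$;*
3. *$\mathcal W$ is closed.*

*When these conditions hold, $p$ can be taken to be RUM.*

The proof builds a decision tree from $\mathcal N$ (Appendix B.4). The decision at a node may respond to cues from other branches, as far as $\mathcal W$ permits. This is how a set can be c-neutral without being a weak category.

The three conditions remain true when $\mathcal N$ is replaced by $\mathcal N\cap\mathcal W$. This gives the following consequence.

**Corollary 1.** *Families $\mathcal C$ and $\mathcal W$ are the categories and the weak categories of some choice if and only if $\mathcal W$ is closed, $\mathcal C\subseteq\mathcal W$, $\mathcal C$ contains the trivial sets, and no member of $\mathcal C$ overlaps a member of $\mathcal W$. The choice can be taken to be RUM.*

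Thus the list of categories and weak categories alone can never refute Random Utility.

## 5 On Luce's IIA

Say that $\mathcal F$ **forces IIA** if every choice $p$ with $\mathcal F\subseteq\mathcal W(p)$ is Luce.

**Proposition 1.** *A family $\mathcal F$ forces IIA if and only if $\mathcal S(\mathcal F)=\varnothing$. A choice that is not Luce has at most $3\cdot2^{n-2}$ weak categories, trivial ones included, and this bound is attained.*

So three quarters of all menus can be weak categories while IIA fails. On the other hand, very few weak categories suffice if they are well placed. Define

$$m(n)=\min\Big\{m:\ \binom{m}{\lfloor m/2\rfloor+1}\geqslant n\Big\}=\log_2 n+\tfrac12\log_2\log_2 n+O(1).$$

Call $W$ an **$\varepsilon$-weak category** if $|\ell(a,b\mid A)-\ell(a,b\mid B)|\leqslant\varepsilon$ whenever $a,b\in A\cap W=B\cap W$. For $\varepsilon=0$ this is c-Independence.

**Theorem 5.** *For every $n\geqslant3$, the smallest size of a family that forces IIA is $m(n)$. Moreover, there is a family of size $m=m(n)$ such that, whenever all its members are $\varepsilon$-weak categories of a choice $p$,*

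$$\left|\log p(a,A)-\log\frac{p(a,X)}{\sum_{b\in A}p(b,X)}\right|\leqslant\frac{(m+1)^2}{2}\,\varepsilon\qquad\text{for all menus }A\text{ and }a\in A.$$

Both results are proved in Appendix B.5. Some values are:

| $n$ | $10$ | $100$ | $1{,}000$ | $1{,}000{,}000$ |
|---|---|---|---|---|
| $m(n)$ | $5$ | $9$ | $13$ | $23$ |

The optimal family gives each item a different bare majority of $m$ features, and has one set for each feature. The cameras of the Introduction are the case $n=10$.

*Remark 1.* The intersection property cannot reach this bound. Suppose that every pair is an intersection of members of a family of size $m$, and associate to each item the set of members that omit it. None of these $n$ sets is covered by two others. By Erdős, Frankl and Füredi (1982), this requires $n\leqslant(1.25+o(1))^m$, hence $m>3\log_2 n$ for large $n$.

## 6 Related literature

### 6.1 On expansions of choice probabilities

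Batsell and Polking (1985) and Seshadri, Peysakhovich and Ugander (2019) expand log odds or utilities over the sets of items that are present. We expand over the sets that are absent, because c-Independence then constrains each term separately. Keeping only single absent items gives the form of the Halo model of Yousefi Maragheh, Chronopoulou and Davis (2018). The inversion is that of Block and Marschak (1960), applied to $\log p$. Reading independence from vanishing coefficients follows the proof of the Hammersley–Clifford theorem by Grimmett (1973).

### 6.2 On structures of independence

Our question is a counterpart for stochastic choice of Gorman's (1968) study of overlapping separable sets in utility theory. The answer is different: for instance, the union of two overlapping weak categories need not be one. Theorem 3(1) parallels Studený's (1992) result for conditional independence.

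The separators behind Theorem 3(2) are closely related to the skew partitions of Chvátal (1985), for which de Figueiredo, Klein, Kohayakawa and Reed (2000) gave a polynomial algorithm. We borrow from Reed (2008) and Kennedy and Reed (2008) the idea of counting common neighbors to reduce such problems to clique cutsets.

### 6.3 On logarithmic designs

Yu, Ma and Zhao (2026) encode items by binary strings to identify the disjoint nests of a generic Nested Logit from $O(\log n)$ menus. Theorem 5 also uses an encoding, but assumes no model beyond positivity. It counts sets, and c-Independence of one set is a condition on many menus. It is therefore not a bound on the data needed to test IIA, on which see Seshadri and Ugander (2020).

## Conclusions

For positive choices on all menus of a finite set, splits determine both the possible families of weak categories and the behavior that each family allows. The c-neutral sets add a tree whose members no weak category may overlap, and nothing else. An analyst who imposes several classifications at once can check in polynomial time which further weak categories follow, and whether IIA has been assumed inadvertently. We have not treated zero probabilities or restricted collections of menus.

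# Appendix

## A Counterexamples

### A.1 The intersection property is not sufficient

**Counterexample 1.** Let $X=\{a,b,c,x\}$, and let $\mathcal F$ consist of the trivial sets, $ac$, $cb$ and $abx$. This family is stable under nonempty intersections. If $\mathcal F\subseteq\mathcal W(p)$, then

$$\ell(a,b\mid abx)=\ell(a,b\mid abcx)=\ell(a,c\mid ac)+\ell(c,b\mid cb)=\ell(a,b\mid abc)=\ell(a,b\mid ab).$$

Hence $ab$ is also a weak category, and $\mathcal W(p)\neq\mathcal F$.

### A.2 Rules with boundedly many premises are not sufficient

**Counterexample 2.** We may assume $k\geqslant3$. Let $X=\{z_0,\dots,z_k,x\}$. Let $\mathcal F$ consist of the trivial sets, the $k$ pairs $z_{i-1}z_i$, and $H=\{z_0,z_k,x\}$.

*The family is not closed.* Suppose that $z_0z_k$ violates a split $(P,T,Q)\in\mathcal S(\mathcal F)$. Then $H$ meets $P$ and $Q$, so $T=\{x\}$. The path $z_0,\dots,z_k$ lies in $P\cup Q$ and has one end in each. One of its pairs therefore violates the split, a contradiction. Thus $z_0z_k\in\overline{\mathcal F}\setminus\mathcal F$.

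*Deleting any one nontrivial member leaves a closed family $\mathcal F'$.* Take a menu $Y\notin\mathcal F'$, so that $1<|Y|<n$. If two items $c,d\in Y$ share no nontrivial member of $\mathcal F'$, then $Y$ violates $(\{c\},X\setminus\{c,d\},\{d\})\in\mathcal S(\mathcal F')$.

Otherwise $Y$ is a clique in the graph joining items that share a nontrivial member of $\mathcal F'$. Since $k\geqslant3$, the only possible triangle is $H$. It follows that $H\in\mathcal F'$, that a pair was deleted, and that $Y=H\setminus\{t\}$ for some $t\in H$. The two items of $Y$ lie in different components of the graph $G_{\{t\}}$ defined by $\mathcal F'$: if $t=x$ the path is broken, and if $t\neq x$ then $x$ is isolated. Taking one of these components as $P$, and $T=\{t\}$, gives a split in $\mathcal S(\mathcal F')$ that $Y$ violates.

As $\mathcal F$ has $k+1$ nontrivial members, a subfamily with at most $k$ members lies in some $\mathcal F'$, and so does its closure. This proves Theorem 3(1). ∎

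## B Proofs

### B.1 A representation

**Lemma 1.** *Every choice can be written as*

$$p(a,A)\ \propto\ \exp\sum_{T\subseteq X\setminus A}\theta_T(a),\qquad a\in A, \tag{2}$$

*for functions $\theta_T:X\setminus T\to\mathbb R$, $T\subsetneq X$, each unique up to an additive constant. A menu $W$ is a weak category if and only if $\theta_T$ is constant on $W\setminus T$ for every $T\subsetneq X$ with $T\not\subseteq W$.*

*Proof.* By Möbius inversion, $\theta_T(a)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\log p(a,X\setminus U)$ satisfies (2). For any functions satisfying (2) and any distinct $a,b$,

$$h(U):=\ell(a,b\mid X\setminus U)=\sum_{T\subseteq U}\big(\theta_T(a)-\theta_T(b)\big),\qquad U\subseteq X\setminus\{a,b\}. \tag{3}$$

The coefficients of such an expansion are unique, so $p$ determines all the differences $\theta_T(a)-\theta_T(b)$.

Now let $a,b\in W$. The log odds $\ell(a,b\mid A)$ depend only on $A\cap W$ if and only if $h(U)=h(U\cap W)$ for all $U$. The expansion of $U\mapsto h(U\cap W)$ is (3) with the terms $T\not\subseteq W$ deleted. By uniqueness, the two functions agree if and only if those terms vanish. ∎

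*Proof of Theorem 1.* Let $p$ be generated by $\mathcal S(\mathcal F)$, and let $a,b\in W\in\mathcal F$. The factor of a split $(P,T,Q)$ cancels from $w(a,A)/w(b,A)$ unless exactly one of the two items, say $a$, is in $P$. If $b\in T$, the factor is present in every menu containing $a$ and $b$. If $b\in Q$, then $T\subseteq W$, so its presence depends only on $A\cap W$. Hence $W\in\mathcal W(p)$.

By Lemma 1, $\mathcal F\subseteq\mathcal W(p)$ holds exactly when each $\theta_T$ is constant on every component of $G_T$. Equation (3) is a linear bijection between the functions $\theta_T$, taken modulo constants, and the log odds of choices. This gives the dimension formula.

Finally, suppose $\mathcal F\subseteq\mathcal W(p)$. For each nonempty $T$, normalize $\theta_T$ to vanish on one component of $G_T$. Every other component $P$ defines a split $s=(P,T,Q)$, with $Q=X\setminus(P\cup T)$. It belongs to $\mathcal S(\mathcal F)$, since a member violating it would create an edge between $P$ and $Q$. Let $t_s$ be the value of $\theta_T$ on $P$, and put $t_s=0$ for all remaining splits. For $a\in A$,

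$$\sum_{T\subseteq X\setminus A}\theta_T(a)=\theta_\varnothing(a)+\sum_{s:\ a\in P}t_s-\sum_{s:\ a\in P,\ A\cap T\neq\varnothing}t_s .$$

This is (1), with $\lambda_s=e^{-t_s}$ and with $\log u(a)$ equal to the sum of the first two terms. ∎

### B.2 A characterization

Call an ordered triple $(a,x,b)$ **free** for $\mathcal F$ if $a\in P$, $x\in T$ and $b\in Q$ for some $(P,T,Q)\in\mathcal S(\mathcal F)$. By definition, for every menu $Y$,

$$Y\in\overline{\mathcal F}\iff\text{no free triple }(a,x,b)\text{ has }a,b\in Y\text{ and }x\notin Y. \tag{4}$$

**Lemma 2.** *Let $\mathcal F$ be a family on a finite set with at least two items. Arbitrarily close to the uniform choice there is a choice $q$ such that $\mathcal F\subseteq\mathcal W(q)$, and whose log odds satisfy $\ell(a,b\mid abx)\neq\ell(a,b\mid ab)$ for every free triple $(a,x,b)$.*

*Proof.* With two items, the uniform choice will do. Otherwise use (1) with $u\equiv1$ and $\mathcal S=\mathcal S(\mathcal F)$, so that $\mathcal F\subseteq\mathcal W(q)$. For a free triple, $\ell(a,b\mid abx)-\ell(a,b\mid ab)$ is a linear function of the numbers $\log\lambda_s$. A split witnessing that the triple is free has coefficient $1$, so this function is not identically zero. Choose $(\log\lambda_s)$ near the origin and outside the finitely many hyperplanes on which these functions vanish. ∎

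*Proof of Theorem 2.* If $\mathcal F\subseteq\mathcal W(p)$, then $p$ is generated by $\mathcal S(\mathcal F)=\mathcal S(\overline{\mathcal F})$, and Theorem 1 gives $\overline{\mathcal F}\subseteq\mathcal W(p)$. In particular, $\mathcal W(p)$ is always closed. By (4), the choice $q$ of Lemma 2 has no weak category outside $\overline{\mathcal F}$. Thus $\mathcal W(q)=\overline{\mathcal F}$, and both claims follow. ∎

### B.3 Computing the closure

We use the *list clique cutset* algorithm of Feder, Hell, Klein and Motwani (2003). Its input is a graph with a list of allowed labels from $\{1,2,3\}$ at each vertex. It decides in polynomial time whether there is an allowed labelling in which the vertices labelled $3$ form a clique and no edge joins labels $1$ and $2$.

*Proof of Theorem 3(2).* We first decide whether a triple $(a,x,b)$ of distinct items is free. For this purpose we may add $X$ to $\mathcal F$. Let $G$ be the bipartite graph on the disjoint union of $X$ and $\mathcal F$ that joins each item to the members containing it. A *cut* is a pair $(T,K)$ such that:

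- $x\in T\subseteq X\setminus\{a,b\}$ and $K\subseteq\mathcal F$;
- every member of $K$ contains $T$;
- $a$ and $b$ lie in different components of $G-(T\cup K)$.

The triple is free if and only if a cut exists. Given a witnessing split, let $K$ consist of the members containing $T$. No other member meets both $P$ and $Q$, so $(T,K)$ is a cut. Given a cut, let $P$ be the set of items in the component of $a$, and let $Q=X\setminus(P\cup T)$. A member meeting both $P$ and $Q$ must be in $K$, so it contains $T$.

For $1\leqslant i\leqslant|\mathcal F|$ and $1\leqslant j\leqslant n$, form $G^{ij}$ by adding edges to $G$ as follows. Join two items, other than the pair $\{a,b\}$, if they lie in at least $i$ common members. Join two members if they have at least $j$ common items. We claim that a cut exists if and only if some $G^{ij}$ has a clique that contains $x$, avoids $a$ and $b$, and separates $a$ from $b$.

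Such a clique gives a cut, because $G^{ij}$ contains $G$ and has no new edge between an item and a member. Conversely, take a cut with $T\cup K$ maximal. Then $K$ consists of all members containing $T$, and $T=(\bigcap K)\setminus\{a,b\}$. Put $i=|K|\geqslant1$ and $j=|T|$. The set $T\cup K$ is a clique of $G^{ij}$. We check that no new edge joins two components of $G-(T\cup K)$.

- If two items lie in different components, all their common members are in $K$. If there are $i$ of them, both items belong to $(\bigcap K)\setminus T$, so they are $a$ and $b$.
- If two members lie in different components, all their common items are in $T$. If there were $j$ of them, both members would contain $T$ and would belong to $K$.

This proves the claim. The condition on $G^{ij}$ is a list clique cutset problem, with lists $\{1\}$ at $a$, $\{2\}$ at $b$, $\{3\}$ at $x$, and $\{1,2,3\}$ elsewhere. Hence all free triples can be found in polynomial time.

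Now $\mathcal S(\mathcal F)=\varnothing$ exactly when no triple is free, and (4) decides whether $Y\in\overline{\mathcal F}$. The least member $[Y]$ of $\overline{\mathcal F}$ containing $Y$ is obtained by repeatedly adding $x$ whenever $(a,x,b)$ is free and $a,b$ are present. Every member of $\overline{\mathcal F}$ can be reached from a singleton by steps $W\mapsto[W\cup\{y\}]$. So the given family is closed if and only if it contains the singletons and contains $[W\cup\{y\}]$ for each of its members $W$ and each $y\in X$. ∎

### B.4 A generalization

*Proof of Theorem 4.*

[$\Rightarrow$]. Condition 1 is immediate, and condition 3 follows from Theorem 2. For condition 2, suppose that $N\in\mathcal N(p)$ overlaps $D$. Pick $a\in D\setminus N$, $b\in D\cap N$ and $c\in N\setminus D$. By c-Neutrality,

$$p(a,ab)=p(a,ac)=p(a,abc).$$

If $D$ is a weak category, then $p(a,abc)=p(a,ab)\,(1-p(c,abc))$, so $p(c,abc)=0$. (This case is the argument used for categories by Sudano, 2024.) If $D$ is c-neutral, then $p(c,abc)=p(c,ac)=1-p(a,abc)$, so $p(b,abc)=0$. Both conclusions contradict positivity.

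[$\Leftarrow$]. By conditions 1 and 2, $\mathcal N$ is a tree under inclusion, with root $X$ and singleton leaves. Call $C\in\mathcal N$ a *node* if $|C|\geqslant2$. Its *children* are the maximal members of $\mathcal N$ strictly contained in it, and they partition $C$. For $a\in C$, let $B_C(a)$ be the child containing $a$.

Let $\Pi_C$ consist of the children of $C$ and the maximal members of $\mathcal N$ disjoint from $C$. This is a partition of $X$ into *blocks*, all in $\mathcal N$. Write $\pi_C(A)$ for the set of blocks meeting $A$. Apply Lemma 2 to the family

$$\mathcal F_C=\Big\{J\subseteq\Pi_C:\ \bigcup J\in\mathcal W\Big\}$$

to obtain a choice $q_C$ on $\Pi_C$. For a child $B$ of $C$ that meets $A$, and for $a\in A$, define

$$\omega_C(B\mid A)=\frac{q_C(B,\pi_C(A))}{\sum_{B'\text{ child of }C}q_C(B',\pi_C(A))},\qquad p(a,A)=\prod_{\text{nodes }C\ni a}\omega_C(B_C(a)\mid A).$$

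This is a positive choice, since it describes a random descent from the root to an available leaf. Let $p_0$ be the choice given by the same formula with every $q_C$ uniform. By Lemma 2, we can take $p$ as close to $p_0$ as we wish.

If $C$ is the smallest node containing two distinct items $a,b\in A$, then

$$\frac{p(a,A)}{p(b,A)}=\frac{q_C(B_C(a),\pi_C(A))}{q_C(B_C(b),\pi_C(A))}\cdot\frac{\prod_{a\in C'\subsetneq C}\omega_{C'}(B_{C'}(a)\mid A)}{\prod_{b\in C'\subsetneq C}\omega_{C'}(B_{C'}(b)\mid A)}, \tag{5}$$

where the products run over nodes $C'$.

*Step 1: $\mathcal N\subseteq\mathcal N(p)$.* Let $N\in\mathcal N$ meet $A$, and let $x\in A\setminus N$. A node $C\ni x$ either is disjoint from $N$ or strictly contains it. In both cases $N$ lies in one block of $\Pi_C$, so $\pi_C(A)=\pi_C(A\cup N)$. Hence $p(x,A)=p(x,A\cup N)$.

*Step 2: $\mathcal W\subseteq\mathcal W(p)$.* Let $a,b\in W\in\mathcal W$ be distinct, and consider (5). The children $B_C(a)$ and $B_C(b)$ meet $W$ without containing it. By condition 2, both are contained in $W$.

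Let $C'$ be any node appearing in (5), possibly $C$ itself. The items $a$ and $b$ lie in different blocks of $\Pi_{C'}$, so no block contains $W$. By condition 2 again, $W=\bigcup J$ for some $J\in\mathcal F_{C'}$. The factor of $C'$ in (5) is a function of the odds under $q_{C'}$ between blocks in $J$. Since $J$ is a weak category of $q_{C'}$, this factor depends only on $\pi_{C'}(A)\cap J=\pi_{C'}(A\cap W)$. Hence $W\in\mathcal W(p)$.

*Step 3: $\mathcal W(p)\subseteq\mathcal W$.* Suppose $Y\in\mathcal W(p)\setminus\mathcal W$. As $\mathcal W$ is closed, there are a split $(P,T,Q)\in\mathcal S(\mathcal W)$ and items $a\in P\cap Y$, $b\in Q\cap Y$ and $x\in T\setminus Y$. Let $C$ be the smallest node containing $a$ and $b$. Let $\alpha,\beta,\xi$ be the blocks of $\Pi_C$ containing $a,b,x$. By Step 1 and the necessity part, $Y$ overlaps no member of $\mathcal N$. Thus $\alpha,\beta\subseteq Y$, and the three blocks are distinct.

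Choose one representative from each block, including $a$, $b$ and $x$. Assign each block to $P'$, $T'$ or $Q'$ according to whether its representative lies in $P$, $T$ or $Q$. This is a split of $\Pi_C$. If $J\in\mathcal F_C$ meets $P'$ and $Q'$, then $\bigcup J$ meets $P$ and $Q$. So it contains $T$, and $J$ contains $T'$. Therefore $(\alpha,\xi,\beta)$ is free for $\mathcal F_C$.

For the menus $ab$ and $abx$, every factor $\omega_{C'}$ in (5) equals $1$, because only one child of $C'$ meets the menu. Lemma 2 now gives $\ell(a,b\mid ab)\neq\ell(a,b\mid abx)$, contradicting $Y\in\mathcal W(p)$.

*Step 4: $\mathcal N(p)\subseteq\mathcal N$.* Suppose $D\in\mathcal N(p)\setminus\mathcal N$, and let $C$ be the smallest node containing $D$. By Step 1 and the necessity part, $D$ overlaps no child of $C$. So it is a union of at least two children, but not of all. Pick $a,b\in D$ in different children, and $x\in C\setminus D$. Then $p_0(x,ax)=\frac12$ and $p_0(x,abx)=\frac13$. For $p$ close to $p_0$, this contradicts c-Neutrality of $D$.

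*Step 5: $p$ is RUM.* For $x\in A$, let

$$\mathrm{BM}_p(x,A)=\sum_{A\subseteq A'\subseteq X}(-1)^{|A'\setminus A|}\,p(x,A').$$

By Falmagne (1978), a choice is RUM if and only if all these numbers are nonnegative. For a RUM, inclusion–exclusion shows that this sum is the probability that the set of items ranked before $x$ is exactly $X\setminus A$.

Suppose first that some $N\in\mathcal N$ with $x\notin N$ meets both $A$ and $X\setminus A$. Pick $y\in N\setminus A$. By Step 1, $p(x,A')=p(x,A'\cup\{y\})$ for all $A'\supseteq A$. The terms cancel in pairs, and $\mathrm{BM}_p(x,A)=0$.

Otherwise, every member of $\mathcal N$ that omits $x$ is contained in $A$ or disjoint from it. The choice $p_0$ is RUM: order the children of each node uniformly and independently, and rank the leaves lexicographically. Consider the event that, at every node $C\ni x$, the children disjoint from $A$ precede $B_C(x)$ and the remaining children follow it. This event has positive probability, and it places exactly $X\setminus A$ before $x$. Thus $\mathrm{BM}_{p_0}(x,A)>0$, and so $\mathrm{BM}_p(x,A)>0$ for $p$ close to $p_0$. There are finitely many pairs $(x,A)$, so the proof is complete. ∎

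### B.5 Weak categories and IIA

*Proof of Proposition 1.* If $\mathcal S(\mathcal F)=\varnothing$, Theorem 1 gives a Luce representation. Otherwise some triple is free, and Lemma 2 gives a violation of IIA.

If $p$ is not Luce, it follows that all its weak categories respect some split $(P,T,Q)$. The number of menus violating this split is

$$(2^{|P|}-1)(2^{|T|}-1)(2^{|Q|}-1)\geqslant2^{n-2}-1,$$

by two applications of $(2^i-1)(2^j-1)\geqslant2^{i+j-1}-1$ for $i,j\geqslant1$. So at most $3\cdot2^{n-2}$ menus respect it, with equality when $|P|=|Q|=1$. The menus respecting a given split form a closed family, so Theorem 2 shows that the bound is attained. ∎

*Proof of Theorem 5.*

*Lower bound.* Suppose that $\{W_1,\dots,W_m\}$ forces IIA, and let $\sigma(a)=\{j:a\in W_j\}$. Take distinct $a,b$, and put $R=X\setminus\{a,b\}$. By Proposition 1, every split is violated by some $W_j$. The split $(\{a\},\{b\},R)$ gives $\sigma(a)\not\subseteq\sigma(b)$. The split $(\{a\},R,\{b\})$ gives $\sigma(a)\cap\sigma(b)\neq\varnothing$.

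Milner's (1968) theorem states that a collection of pairwise intersecting subsets of an $m$-element set, none containing another, has at most $\binom{m}{\lfloor m/2\rfloor+1}$ members. Hence $m\geqslant m(n)$.

*Construction.* Let $m=m(n)$, $k=\lfloor m/2\rfloor+1$ and $r=m-k$. Then $m\geqslant3$, $2\leqslant k\leqslant m-1$ and $m\leqslant2k-1$. Also $n\geqslant m$. This is clear if $m=3$, and for $m\geqslant4$ minimality gives $n>\binom{m-1}{\lfloor(m-1)/2\rfloor+1}\geqslant m-1$.

We can therefore give the items distinct $k$-element *codes* $\sigma(a)\subseteq\mathbb Z_m$, so that each cyclic interval $\{j,\dots,j+k-1\}$ is the code of an item $c_j$. Put $W_j=\{a:j\in\sigma(a)\}$ for $j\in\mathbb Z_m$.

Suppose that every $W_j$ is an $\varepsilon$-weak category, and define

$$\Delta(a,b\mid A)=\ell(a,b\mid A)-\ell(a,b\mid X).$$

Then $\Delta(a,b\mid A)=\Delta(a,c\mid A)+\Delta(c,b\mid A)$ for $a,b,c\in A$. To *fill* index $j$ means to replace $A$ by $A\cup(X\setminus W_j)$. If $j\in\sigma(a)\cap\sigma(b)$, this changes $\Delta(a,b\mid A)$ by at most $\varepsilon$. Afterwards, every item missing from the menu has $j$ in its code.

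In Steps 1 and 2, $A$ is any menu containing $X\setminus W_0$. Such a menu contains $c_1,\dots,c_r$.

*Step 1: $|\Delta(c_j,c_{j+1}\mid A)|\leqslant(k+1)\varepsilon$ for $1\leqslant j<r$.* Fill the $k-1$ common indices $j+1,\dots,j+k-1$, and call the result $A'$. An item missing from $A'$ must have the code $\{0,j+1,\dots,j+k-1\}$, which contains neither $j$ nor $j+k$. Hence $A'\supseteq W_j\cup W_{j+k}$, and filling either $j$ or $j+k$ turns $A'$ into $X$.

The code of $d=c_{j+k}$ contains $j+k$. It also contains $j\equiv j+m$, because $k\leqslant m\leqslant2k-1$. So $d\in A'$. Filling $j$ shows that $|\Delta(c_j,d\mid A')|\leqslant\varepsilon$, and filling $j+k$ shows that $|\Delta(d,c_{j+1}\mid A')|\leqslant\varepsilon$. The total error is at most $(k-1)\varepsilon+2\varepsilon$.

*Step 2: $|\Delta(a,c_1\mid A)|\leqslant(r(k+1)-1)\varepsilon$ for all $a\in A$.* Fill the indices in $\sigma(a)\cap\sigma(c_1)$, and call the result $A'$. We have

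$$\Delta(a,c_1\mid A')=\Delta(a,c_r\mid A')+\Delta(c_r,c_1\mid A').$$

By Step 1, the last term is at most $(r-1)(k+1)\varepsilon$ in absolute value. The codes of $c_1$ and $c_r$ cover $\mathbb Z_m\setminus\{0\}$, so the remaining nonzero indices of $\sigma(a)$ lie in $\sigma(c_r)$. Fill them in the term $\Delta(a,c_r\mid A')$. An item still missing would have the code $\sigma(a)$, but $a$ is present. So the menu is now $X$, and the term is zero. At most $k$ indices were filled in all, which gives the bound $k\varepsilon+(r-1)(k+1)\varepsilon$.

*Step 3.* Let $A$ be any menu and $a,b\in A$. Since $2k>m$, their codes share an index. Rotating $\mathbb Z_m$ preserves the cyclic intervals, so we may assume that this index is $0$. Fill it, and apply Step 2 to $a$ and to $b$. We obtain

$$|\Delta(a,b\mid A)|\leqslant\big(2r(k+1)-1\big)\varepsilon\leqslant\delta:=\frac{(m+1)^2}{2}\,\varepsilon,$$

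since $r+(k+1)=m+1$. Thus $p(b,A)/p(a,A)$ is within a factor $e^{\delta}$ of $p(b,X)/p(a,X)$. Summing over $b\in A$ gives the stated inequality. With $\varepsilon=0$, it shows that the family forces IIA. ∎

## References

Batsell, R. R. and Polking, J. C. (1985). A new class of market share models. *Marketing Science*, 4:177–198.

Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 97–132. Stanford University Press.

Carpentiere, D. and Doignon, J.-P. (2025). Resolutions of probabilistic choice spaces. *Theory and Decision*, 99:225–253.

Chvátal, V. (1985). Star-cutsets and perfect graphs. *Journal of Combinatorial Theory B*, 39:189–199.

de Figueiredo, C. M. H., Klein, S., Kohayakawa, Y. and Reed, B. (2000). Finding skew partitions efficiently. *Journal of Algorithms*, 37:505–521.

Erdős, P., Frankl, P. and Füredi, Z. (1982). Families of finite sets in which no set is covered by the union of two others. *Journal of Combinatorial Theory A*, 33:158–166.

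Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18:52–72.

Feder, T., Hell, P., Klein, S. and Motwani, R. (2003). List partitions. *SIAM Journal on Discrete Mathematics*, 16:449–478.

Gorman, W. M. (1968). The structure of utility functions. *Review of Economic Studies*, 35:367–390.

Grimmett, G. R. (1973). A theorem about random fields. *Bulletin of the London Mathematical Society*, 5:81–84.

Huber, J., Payne, J. W. and Puto, C. (1982). Adding asymmetrically dominated alternatives: violations of regularity and the similarity hypothesis. *Journal of Consumer Research*, 9:90–98.

Kennedy, W. S. and Reed, B. (2008). Fast skew partition recognition. In *Computational Geometry and Graph Theory*, LNCS 4535, 101–107. Springer.

Kovach, M. and Tserenjigmid, G. (2022). Behavioral foundations of nested stochastic choice and nested logit. *Journal of Political Economy*, 130:2411–2461.

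Luce, R. D. (1959). *Individual Choice Behavior: A Theoretical Analysis*. Wiley.

Milner, E. C. (1968). A combinatorial theorem on systems of sets. *Journal of the London Mathematical Society*, 43:204–206.

Reed, B. (2008). Skew partitions in perfect graphs. *Discrete Applied Mathematics*, 156:1150–1156.

Seshadri, A., Peysakhovich, A. and Ugander, J. (2019). Discovering context effects from raw choice data. arXiv:1902.03266.

Seshadri, A. and Ugander, J. (2020). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. arXiv:2001.07042.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference*, vol. B, 377–396. Kluwer.

Sudano, E. (2024). Categorize and randomize: a permissive model of stochastic choice. arXiv:2412.03554.

Yousefi Maragheh, R., Chronopoulou, A. and Davis, J. M. (2018). A customer choice model with HALO effect. arXiv:1805.01603.

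Yu, X., Ma, W. and Zhao, M. (2026). Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.
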